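# Regret Minimization with Bounded Switching Cost: Which Online Problems Can Be Learned against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a decision maker whose actions change a state, such as the filling level of a buffer, and who competes with $N$ experts that have states of their own. If changing the expert costs at most $B$, the Shrinking Dartboard algorithm of Geulen, Vöcking and Winkler has regret $O(\sqrt{BT\log N})$ against an oblivious adversary. We determine when such a guarantee survives an adaptive adversary, which chooses the requests and the experts' advice in reaction to earlier actions, and when it can be achieved deterministically. Throughout, we assume full information, deterministic transitions and bounded switching cost.

Every such problem obeys a zero–one law. Either adaptivity raises the minimax regret by at most $2B$ for all $N$ and $T$, or it forces linear regret already with two experts. The same holds for giving up randomization. For finitely many states and actions we obtain a complete classification into three classes. In particular, sublinear regret against an adaptive adversary is then possible if and only if planning is useless: a single rule that knows only its state and the distribution of the current request must be optimal, up to an additive constant, for every stochastic input.

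Finally, we consider online buffering with capacity $B$, purchases of at most $L$ units ($1\le L\le B$), and possibly non-convex costs with marginal prices in $[0,1]$. Once $T/(B\log N)$ exceeds a constant, the minimax regret against an adaptive adversary is $\Theta(\sqrt{BT\log N}+T\sqrt{L/B})$.

## 1 Introduction

We study learning from experts in online problems where an action affects the cost of later steps. The starting point is the buffering problem of Geulen, Vöcking and Winkler [15], in which a commodity is bought at changing prices and kept in a bounded storage until it is needed. They give two algorithms. The first is randomized and needs an input that does not react to its choices. The second is deterministic, and hence safe against reacting inputs, but it needs convex costs. The same two assumptions recur in later work on learning with state. We ask for which problems one can do without them.

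To see the difficulty, think of a supplier who offers a full tank at a flat rate. One expert accepts and another declines. Buying half a tank is no compromise, as it costs the full rate. Tossing a coin works if future prices are already fixed. But a supplier who watches the customer can cut the price after an acceptance and raise it after a refusal. The state turns a random choice into a commitment that the adversary can see.

### 1.1 Experts, States and Adversaries

An *online problem* has a set $S$ of states with an initial state $s_{\rm init}$, a set $A$ of actions, a set $U$ of signals and a set $V$ of outcomes. In step $t$, an agent in state $s$ sees a signal $u^t$, picks an action $a$, and then sees an outcome $v^t$. It pays $c(s,u^t,a,v^t)\in[0,1]$ and moves to the state $\tau(s,u^t,a,v^t)$. We call $(u^t,v^t)$ the *request*. Problems in which the whole request is known before acting have $|V|=1$.

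A learner and $N\ge2$ experts serve the same $T$ requests. Each has its own state and starts in $s_{\rm init}$. The learner knows the problem and $T$, and in every step it sees the experts' actions before choosing its own.

As usual in prediction with expert advice, an adversary chooses both the requests and the experts' actions. An *oblivious* adversary fixes them in advance. An *adaptive* adversary may base its choices for step $t$ on the learner's actions before step $t$. If $C_{\mathcal A}$ and $C_i$ are the total costs of the learner and of expert $i$ on the requests that actually occur, the *regret* is
$$E\big[C_{\mathcal A}-\min_i C_i\big].$$

We write $R^{\rm obl}_N(T)$ and $R^{\rm ad}_N(T)$ for the minimax regret of randomized learners against the two kinds of adversary, and $R^{\rm det}_N(T)$ for that of deterministic learners. Clearly,
$$R^{\rm obl}_N(T)\le R^{\rm ad}_N(T)\le R^{\rm det}_N(T).$$
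To avoid measurability questions, a randomized learner is a distribution on finitely many deterministic ones, with no bound on their number. The symbol $\log$ denotes the binary logarithm.

### 1.2 Switching Cost and the Shrinking Dartboard

A problem has *switching cost at most* $B\ge1$ if the following holds for all states $s,s'$. There is a deterministic agent that starts in $s$, is told in each step the current action of an arbitrary agent starting in $s'$, and pays at most $B$ more than that agent on every finite request sequence. We say that the first agent *imitates* the second. **All problems in this paper are assumed to have switching cost at most $B$.**

We use the following guarantee for the Shrinking Dartboard (SD) algorithm [15, Lemma 1 and proof of Theorem 2]. Let $T\ge B\log N$ and fix cost vectors $c^1,\dots,c^T\in[0,1]^N$. SD selects an expert $e^t$ using only $c^1,\dots,c^{t-1}$. If $J$ is the number of maximal periods in which $e^t$ is constant, then
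$$E\Big[\sum_t c^t_{e^t}+BJ\Big]\le\min_i\sum_t c_i^t+O(\sqrt{BT\log N}).\tag{1}$$
Imitating the selected expert gives $R^{\rm obl}_N(T)=O(\sqrt{BT\log N})$.

### 1.3 Our Contribution

We first prove a zero–one law for arbitrary state spaces (Theorem 4). For $\star\in\{{\rm ad},{\rm det}\}$, either $R_2^\star(T)=\Omega(T)$, or
$$R_N^\star(T)\le R_N^{\rm obl}(T)+2B\qquad\text{for all }N\text{ and }T.$$
Thus any sublinear bound for two experts implies the bound of SD for every number of experts, and rates such as $T^{2/3}$ never occur. The second alternative holds exactly when the learner can match the *average* cost of two experts up to a constant. In this operational sense, the convexity assumed in [15] is necessary.

Our main result identifies the problems on each side of this law when $S$ and $A$ are finite (Theorem 7). Call a problem *myopic* if one rule, knowing only its state, the current signal and the distribution of the current outcome, is optimal up to an additive constant for every stochastic input. Call it *trivial* if the rule does not even need that distribution. For $T/\log N$ sufficiently large, and with constants depending on the problem, the minimax regret is as follows.

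| Problem | $R_N^{\rm obl}(T)$ | $R_N^{\rm ad}(T)$ | $R_N^{\rm det}(T)$ |
|---|---|---|---|
| trivial | $O(1)$ | $O(1)$ | $O(1)$ |
| myopic, not trivial | $\Theta(\sqrt{T\log N})$ | $\Theta(\sqrt{T\log N})$ | $\Theta(T)$ |
| not myopic | $\Theta(\sqrt{T\log N})$ | $\Theta(T)$ | $\Theta(T)$ |

So whenever planning matters in the long run, a finite problem cannot be learned against an adaptive adversary. Convex buffering escapes this conclusion because its commodity is infinitely divisible.

Finally, we treat the case that neither algorithm of [15] covers, namely non-convex costs together with an adaptive adversary. With marginal prices in $[0,1]$, purchases of at most $L$ units, $1\le L\le B$, and $T/(B\log N)$ sufficiently large, the minimax regret is
$$\Theta\big(\sqrt{BT\log N}+T\sqrt{L/B}\big)$$
(Theorems 8 and 10). It is attained by Weighted Majority with independent draws, the algorithm that [15] shows to be inadequate against oblivious adversaries.

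### 1.4 Related Work

Without state, Weighted Majority [19] has the same guarantee against oblivious and adaptive adversaries [12, Section 4.1]. Learning with few switches was studied by Blum and Burch [10], by Kalai and Vempala [16], and in [15]. Emek et al. [13] apply it to deterministic decision processes under a *chasability* condition. Our switching assumption is a deterministic, constant-loss version of theirs. Convex costs are exploited, for example, in [4] and, for storage control, in [5]. Bhatia and Sridharan [9] give general sufficient conditions for learning with dynamics, together with matching lower bounds for a class of instances.

Adaptive adversaries were known to force linear regret in particular problems. Yu, Mannor and Shimkin [24] give a Markov decision process with this property, and Altschuler and Talwar [2] show it for experts with switching costs. We know of no earlier characterization of the problems in which this happens. Our classification is modeled on the one for finite partial monitoring games [7], which concerns feedback rather than state.

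The hierarchy of adversaries in competitive analysis is due to Ben-David et al. [8]. Repeating a hard input, as in Lemma 2, is a standard technique there; see, e.g., [20]. Simulating many runs of SD at once is the idea behind the deterministic algorithm of [15].

The step from two experts to many in Lemma 3 parallels an argument of Bagnol and Kuperberg [6] for token games on automata. The last column of our table is similar in spirit to the two-token theorems of that area [6, 11, 17]. Whether a weighted automaton admits an online strategy with zero or bounded loss against the offline optimum is studied in [3, 14]. These works consider deterministic strategies.

We also use Newman's sampling argument [22], the minimax view of regret [1], and a potential of the kind used in drift-plus-penalty methods [21].

### 1.5 Applications

If requests are known before acting, then myopic and trivial mean the same, and a trivial problem has a deterministic 1-competitive algorithm. Hence every finite problem of this kind with competitive ratio above 1 lies in the last row of the table. This covers the non-degenerate finite instances of paging, list update, the $k$-server problem and metrical task systems with bounded task costs. Buffering with indivisible units also lies in the last row, even at linear prices. The classical expert problem has one state and lies in the middle row.

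Non-convex purchase costs arise from volume discounts and from engines that are inefficient at low load. If prices also react to the buyer, our buffering bound shows that the regret per step cannot vanish with time. It does vanish with growing capacity, as the square root of the ratio between the largest purchase and the buffer size.

## 2 The Averaging Algorithm

We begin by reducing the randomness used by SD.

**Lemma 1** *For $T\ge B\log N$, regret $O(\sqrt{BT\log N})$ against oblivious adversaries is achieved by a uniform distribution on $2^k$ deterministic learners, with $k=O(\log(NT))$.*

**Proof.** Round the experts' costs down to multiples of $1/T$ before passing them to SD. This changes any total by at most 1 and leaves at most $(T+1)^{NT}$ cost sequences. The random variable in (1) lies in $[0,2T^2]$.

Fix the coins of SD independently $M$ times. By Hoeffding's inequality, on a given sequence the average of the $M$ runs exceeds the expectation by more than 1 with probability at most $\exp(-M/(2T^4))$. For a power of two $M>2NT^5\ln(T+1)$, some choice of coins is therefore good for all sequences. ■

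Now fix $\star\in\{{\rm ad},{\rm det}\}$. A *$\star$-learner* is randomized in the first case and deterministic in the second. In both cases it faces an adaptive adversary. Its *excess* is its cost minus the average cost of the experts. For $k\ge1$, let $W_k(T)$ be the minimax expected excess with $2^k$ experts. We have $W_k(T)\ge0$, since all experts may act optimally, or arbitrarily close to it, on a fixed sequence.

The constant in the next lemma does not depend on $k$, which is essential for what follows.

**Lemma 2** *The limit $\gamma_k=\lim_{T\to\infty}W_k(T)/T$ exists, and $|W_k(T)-\gamma_kT|\le2B$ for all $T$.*

**Proof.** We show that for all $n$ and $T$,
$$|W_k(nT)-nW_k(T)|\le2Bn.\tag{2}$$
Divide $nT$ steps into $n$ blocks of length $T$.

For the upper bound, take a learner for $T$ steps. In each block, run a fresh copy of it on virtual experts that start in $s_{\rm init}$ and imitate the real experts. The real learner imitates the copy. Its excess in the block is at most that of the copy plus $2B$.

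For the lower bound, fix a learner $\mathcal A$ for $nT$ steps and $\varepsilon>0$. At the start of a block, condition on the play so far, and define a learner $\mathcal A'$ for a fresh game of $T$ steps. It draws the coins of $\mathcal A$ from their conditional distribution and resumes the long game. It passes its requests on to $\mathcal A$, lets the experts of $\mathcal A$ imitate its own experts, and itself imitates $\mathcal A$. If $\mathcal A$ is deterministic, so is $\mathcal A'$.

Some adversary forces expected excess at least $W_k(T)-\varepsilon$ on $\mathcal A'$. The adversary of the long game can simulate it, because the earlier actions of $\mathcal A'$ can be computed from the play of the long game. In the block, $\mathcal A$ pays at most $B$ less than $\mathcal A'$, and each expert pays at most $B$ more than its counterpart. Hence every block has conditional expected excess at least $W_k(T)-\varepsilon-2B$. This proves (2).

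Comparing both $W_k(T)$ and $W_k(T')$ with $W_k(TT')$ gives
$$\Big|\frac{W_k(T)}T-\frac{W_k(T')}{T'}\Big|\le\frac{2B}T+\frac{2B}{T'}.$$
So the limit exists, and letting $T'\to\infty$ yields the stated bound. ■

We call $\gamma^\star=\gamma_1$ the *convexity defect* of the problem. It is the unavoidable loss per step in matching the average of two experts.

**Lemma 3** *For all $k$ and $T$, we have $W_k(T)\le k\gamma^\star T+2B$.*

**Proof.** Split $2^{k+1}$ experts into two halves and run a learner on each half. Run a third learner that treats the first two as its experts, and play its actions. The three use independent coins. Once the coins of any two are fixed, the remaining one faces an adaptive adversary, since its input in step $t$ depends only on its actions before step $t$.

Therefore $W_{k+1}(T)\le W_k(T)+W_1(T)$, and so $\gamma_k\le k\gamma^\star$. Now apply Lemma 2. ■

**Theorem 4** *For every problem with switching cost at most $B$, each $\star\in\{{\rm ad},{\rm det}\}$, and all $N\ge2$ and $T$:*

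*(a) $R_N^\star(T)\ge\gamma^\star T-2B$.*

*(b) If $\gamma^\star=0$, then $R_N^\star(T)\le R_N^{\rm obl}(T)+2B$.*

*(c) If $T\ge B\log N$, then $R_N^\star(T)=O\big(\sqrt{BT\log N}+\gamma^\star T\log(NT)\big)$.*

**Proof.** Experts can be duplicated, and a minimum is at most an average. Thus $R^\star_N(T)\ge R_2^\star(T)\ge W_1(T)$, and (a) follows from Lemma 2.

For the upper bounds, suppose that a uniform distribution on $2^k$ deterministic learners has regret at most $R$ against oblivious adversaries. Then their average cost is at most $\min_iC_i+R$ on *every* sequence of requests and advice, however it was produced. The *averaging algorithm* simulates these $2^k$ learners and uses them as the experts of Lemma 3. This shows
$$R_N^\star(T)\le R+k\gamma^\star T+2B.$$

Lemma 1 now gives (c). For (b), take a learner with regret close to $R_N^{\rm obl}(T)$ and approximate its probabilities by multiples of $2^{-k}$. As $\gamma^\star=0$, we may let $k$ grow without bound. ■

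The same argument shows that learning from two experts is the hardest task to derandomize. If $R_2^{\rm det}(T)=o(T)$, then for every horizon and every $\varepsilon>0$, any randomized online algorithm can be replaced by a deterministic one that pays at most its expected cost plus $2B+\varepsilon$ on every input. These are existence statements, and we make no claim about running time.

## 3 Myopic Algorithms

In this section $S$ and $A$ are finite, while $U$ and $V$ are arbitrary.

A *source* $P$ is a finitely supported distribution on request sequences of some fixed length. Its *forecast* $y^t$ is the conditional distribution of $v^t$ given $u^t$ and the earlier requests. Let ${\rm OPT}(P)$ be the least expected cost of an online agent that starts in $s_{\rm init}$ and knows $P$. If $P$ is a single sequence, this is the offline optimum.

A *rule* $\sigma$ maps a state, a signal and a forecast to an action. Let $C_{\sigma,z}(P)$ be the expected cost of following $\sigma$ from the state $z$. The problem is **myopic** if there are $\sigma$ and $z$ such that
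$$C_{\sigma,z}(P)\le{\rm OPT}(P)+B\qquad\text{for every source }P.\tag{3}$$
It is **trivial** if this holds for a rule that ignores the forecast. For such a rule it suffices to check (3) on single sequences, since ${\rm OPT}(P)$ is at least the expected offline optimum.

The pairs $(\sigma,z)$ form a product of finite sets, and each source constrains finitely many coordinates. By compactness, (3) can be met for all sources as soon as it can be met for every finite family of them. Note also that restricting $U$ and $V$ increases neither the switching cost nor $\gamma^\star$.

**Lemma 5** *A myopic problem has $\gamma^{\rm ad}=0$.*

**Proof.** Assume first that $U$ and $V$ are finite. By the minimax theorem, it suffices to answer a known randomized adversary with a deterministic learner. The learner computes the conditional distribution $y^t$ of $v^t$ given everything it has seen. It runs $\sigma$ from $z$ on these forecasts and imitates that run.

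The resulting play can be generated as follows. For each possible history, draw in advance and independently the next signal and the next actions of the two experts from their conditional distribution. During the play, draw $v^t$ from $y^t$.

Once the advance draws are fixed, the signals and the experts' actions are functions of the earlier outcomes. The requests then form a source with forecasts $y^t$, and both experts are online agents for this source. By (3), the expected cost of $\sigma$ exceeds that of either expert by at most $B$. Hence $W_1(T)\le2B$.

For general $U$ and $V$, let the *table* of a request list, for every state and action, the next state and the cost rounded down to a multiple of $1/T$. There are finitely many tables, and hence finitely many sets $\mathcal T(u)=\{\text{table of }(u,v):v\in V\}$. Choose one signal for each such set, and finitely many outcomes that realize all its tables. A learner can translate requests online into this finite restriction while preserving their tables. States are unaffected, and each total cost changes by at most 1. Thus $W_1(T)\le2B+2$. ■

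The converse is the heart of the classification. Finiteness yields a single strategy that never loses against one expert in the long run and still collects a fixed share of any advantage of a second expert. If the first expert is optimal for random input, it cannot be improved in this way. So the second expert can never have an advantage.

**Lemma 6** *If $\gamma^{\rm ad}=0$, the problem is myopic. If $\gamma^{\rm det}=0$, it is trivial.*

**Proof.** Let $\gamma^{\rm ad}=0$. By compactness, we may assume that $U$ and $V$ are finite and consider only sources with forecasts in a finite set $Y$.

*The rule.* Suppose that in each step $(u,y)$ is drawn independently and uniformly from $U\times Y$ and shown to the agent, and that $v$ is then drawn from $y$. This is a finite Markov decision process. It has a stationary deterministic policy $\sigma(s,u,y)$ that minimizes the long-run average cost from every state [23, Chapter 9]. By imitation, this minimum has the same value $g$ for all states. We show that $\sigma$ satisfies (3) for some $z$.

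*A strategy for infinitely many weights.* Consider a game whose positions are triples $(s_0,s_1,s_2)$, giving the states of a learner and two experts. In each step the adversary announces $(u,y)\in U\times Y$ and the experts' actions $a_1,a_2$. The learner then acts, and $v$ is drawn from $y$. If the three agents pay $c_0,c_1,c_2$, the learner's loss is
$$r_\lambda=c_0-(1-\lambda)c_1-\lambda c_2.$$

This is a finite stochastic game of perfect information. In such games both players have deterministic stationary strategies that are optimal for the long-run average from all positions, and the value is the limit of the $T$-step values divided by $T$ [18].

Let $\lambda=2^{-k}$. From any position, the learner can apply Lemma 3 to $2^k$ virtual experts, of which one imitates expert 2 and the others imitate expert 1, and imitate the result. So the $T$-step value is at most $4B$, and the long-run value is at most 0. There are only finitely many deterministic stationary strategies. Hence one of them, $\Psi$, keeps the long-run average of $r_\lambda$ at most 0, from all positions, for infinitely many $\lambda=2^{-k}$.

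*Expert 2 has no advantage.* Let the learner follow $\Psi$ and let expert 1 follow $\sigma$. The adversary is left with the choice of a *move* $(u,y,a_2)$. Let $Q$ be a minimal nonempty set of positions that cannot be left by any move.

A *flow* is a distribution $\nu$ on pairs of a position in $Q$ and a move, under which the next position has the same distribution as the present one. Write $\nu(r)$ for the expectation of $r$ in one step. Every flow describes a stationary adversary started in equilibrium. Thus $\nu(r_\lambda)\le0$ for arbitrarily small $\lambda>0$, and in the limit
$$\nu(r_0)\le0\qquad\text{for every flow }\nu.\tag{4}$$

Uniformly random moves define an irreducible Markov chain on $Q$, and hence a flow $\mu$ of full support. Under $\mu$ the input is the one for which $\sigma$ is optimal, and $a_2$ is independent noise. Therefore $\mu(c_1)=g$ and $\mu(c_0)\ge g$, that is, $\mu(r_0)\ge0$.

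Let $\nu$ be any flow. Since $\mu$ has full support, $\mu=\delta\nu+(1-\delta)\nu'$ for some $\delta\in(0,1)$ and some flow $\nu'$. Applying (4) to both $\nu$ and $\nu'$ shows that $\nu(r_0)=0$. Now $r_\lambda=r_0+\lambda(c_1-c_2)$, and $\nu(r_\lambda)\le0$ for a positive $\lambda$. Consequently,
$$\nu(c_1-c_2)\le0\qquad\text{for every flow }\nu.\tag{5}$$

*Conclusion.* Suppose that for every state $z$ some source $P_z$ with forecasts in $Y$ has $C_{\sigma,z}(P_z)>{\rm OPT}(P_z)+B$. Let the adversary start in $Q$ and play in rounds. If expert 1 begins a round in state $z$, the adversary generates $P_z$ and announces its forecasts, while expert 2 imitates an optimal agent for $P_z$.

As $S$ is finite, the rounds have bounded length, and in each of them the expected sum of $c_1-c_2$ is at least a positive constant. Average the distribution of position and move over the first $T$ steps. The present and the next position then differ in distribution by at most $1/T$. So any limit point as $T\to\infty$ is a flow $\nu$, and it has $\nu(c_1-c_2)>0$. This contradicts (5) and proves the first statement.

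For $\gamma^{\rm det}=0$, omit the forecasts and let $\sigma(s,u)$ be optimal for independent uniform requests. In the game, let the adversary choose $v$ after seeing the learner's action. The bound $4B$ remains valid, because the learner from Lemma 3 is now deterministic and its guarantee holds on every sequence. Once $\Psi$ is fixed, a move is a triple $(u,a_2,v)$. The rest of the proof is unchanged, with single sequences as the sources $P_z$. ■

**Theorem 7** *Consider a problem with finitely many states and actions and switching cost at most $B$. There is a constant $T_0$ such that the following holds for all $N\ge2$ and $T\ge T_0\log N$, with constants depending only on the problem.*

1. *If the problem is trivial, then $R_N^{\rm obl}(T)$, $R_N^{\rm ad}(T)$ and $R_N^{\rm det}(T)$ are at most $2B$.*
2. *If it is myopic but not trivial, then $R_N^{\rm obl}(T)$ and $R_N^{\rm ad}(T)$ are $\Theta(\sqrt{T\log N})$, and $R_N^{\rm det}(T)=\Theta(T)$.*
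3. *If it is not myopic, then $R_N^{\rm obl}(T)=\Theta(\sqrt{T\log N})$, and $R_N^{\rm ad}(T)$ and $R_N^{\rm det}(T)$ are $\Theta(T)$.*

**Proof.** In a trivial problem, imitating $\sigma$ costs at most the offline optimum plus $2B$. In any other problem, (1) and Theorem 9 below give $R_N^{\rm obl}(T)=\Theta(\sqrt{T\log N})$, and Lemma 6 gives $\gamma^{\rm det}>0$. By Lemmas 5 and 6, $\gamma^{\rm ad}=0$ holds exactly for myopic problems. The remaining claims follow from Theorem 4. ■

Since $B$ is only an upper bound on the switching cost, the theorem also shows that replacing $B$ in (3) by a larger constant does not change the classes.

## 4 Weighted Majority with Independent Draws

We turn to the buffering problem. Let $B$ be an integer and $1\le L\le B$. Every agent has a buffer that is initially empty. Step $t$ specifies a demand $d^t\in[0,1]$, a limit $b^t\in[d^t,L]$ and a cost function $f^t$ on $[0,b^t]$. An agent that buys $x$ units pays $f^t(x)$. Its level changes by $x-d^t$ and must remain in $[0,B]$.

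We assume that $f^t(0)=0$ and that $f^t$ is nondecreasing and 1-Lipschitz, that is, marginal prices lie in $[0,1]$. A proposed purchase is *truncated* by replacing it with the nearest feasible amount. Copying another agent with truncation costs at most $B$ extra, because every additional unit bought reduces the shortfall to that agent's level, and this shortfall never grows.

The Lipschitz assumption is stronger than the bound $f^t(x)\le x$ stated in [15]. That bound alone does not limit the switching cost. For example, let $b^t=d^t=1$ and $f^t(x)=\max\{0,x-1+\delta\}/\delta$. An agent holding one unit pays nothing for $\lfloor1/\delta\rfloor$ steps, while an agent with an empty buffer pays 1 in each.

Let $x_i^t$ be the purchase of expert $i$ in step $t$ and $s_i^t$ its level afterwards. We use the first-in first-out accounting of [15]. Let $c_i^t\in[0,1]$ be what the expert paid for the units it consumes in step $t$, and let $I_i^t\in[0,B]$ be what it paid for the units it then still holds. Thus
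$$f^t(x_i^t)=c_i^t+I_i^t-I_i^{t-1}.$$

In step $t$, the *Randomized Weighted Majority (RWM)* algorithm draws expert $i$, with fresh coins, with probability
$$q_i^t\ \propto\ (1-\eta)^{c_i^1+\dots+c_i^{t-1}}$$
and makes that expert's purchase, truncated. The draw does not use the current request.

**Theorem 8** *Let $T\ge B\log N$ and $\eta=\frac12\sqrt{\ln N/(BT)}$. Against every adaptive adversary, RWM has regret at most*
$$O(\sqrt{BT\log N})+\tfrac52\,T\sqrt{L/B}.$$
*If the request and the experts' purchases are visible before buying, a deterministic algorithm achieves the same bound.*

**Proof.** Since $q_i^{t+1}\ge(1-\eta)q_i^t$, the distributions $q^t$ and $q^{t+1}$ have total variation distance at most $\eta$. Updating the weights therefore changes the mean of numbers from $[0,B]$ by at most $\eta B$.

For $\eta\le1/2$, the standard bound for Weighted Majority [19] states that on every sequence
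$$\sum_{t,i}q_i^tc_i^t\le(1+\eta)\min_i\sum_tc_i^t+\frac{\ln N}\eta.$$
Summation by parts gives $\sum_{t,i}q_i^t(I_i^t-I_i^{t-1})\le B+\eta BT$. Hence, on every sequence,
$$\sum_{t,i}q_i^tf^t(x_i^t)\le\min_iC_i+O(\sqrt{BT\log N}).\tag{6}$$
Let $\bar x^t=\sum_iq_i^tx_i^t$. The same summation by parts, applied to the levels, gives
$$\sum_t\bar x^t\le T+B+\eta BT\le3T.\tag{7}$$

It remains to pay for truncation. Put $K=\sqrt{LB}$ and $\varepsilon=K/B=L/K$. With $s^t$ denoting the level of RWM, define its *deficit* by
$$D^t=K+(1-\varepsilon)\sum_iq_i^{t+1}s_i^t-s^t.$$
The first two terms form a target level in $[K,B]$, which is used only in the analysis. Our potential is $\phi(D^t)$, where $\phi(0)=0$ and $\phi'(D)=\min\{1,\max\{0,D/K\}\}$. The function $\phi$ is nonnegative, nondecreasing and 1-Lipschitz, and $\phi'$ is $1/K$-Lipschitz.

Condition on the past and on the adversary's choices for step $t$. The proposed purchase $X$ then has mean $\bar x^t$ and variance at most $L\bar x^t$. We split the step into three parts.

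(i) All levels are updated, without truncation and with the old weights. The deficit changes by
$$(1-\varepsilon)(\bar x^t-d^t)-(X-d^t)\le\bar x^t-X+\varepsilon.$$
In expectation, the potential grows by at most $\varepsilon+L\bar x^t/(2K)=\varepsilon(1+\bar x^t/2)$.

(ii) The purchase is truncated. If $e$ units are added to bring the level up to 0, they cost at most $e$. The deficit falls by $e$ and ends at or above $K$, so the potential falls by $e$. If the purchase is reduced to bring the level down to $B$, the cost does not grow and the potential is 0 afterwards.

(iii) The weights are updated, which raises the potential by at most $\eta B$.

Altogether, the expected cost of the step plus the expected change in potential is at most
$$\sum_iq_i^tf^t(x_i^t)+\varepsilon(1+\bar x^t/2)+\eta B.\tag{8}$$
The initial potential is $K/2\le B$. Summing (8) and using (6) and (7) proves the first claim.

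The deterministic algorithm selects the expert that minimizes the cost of the step plus $\phi(D^t)$. A minimum is at most a mean, so the bound (8) holds for it as well. ■

## 5 Lower Bounds

The first bound completes Theorem 7. We deform a random input until two different policies are both optimal. The learner cannot beat either of them in expectation, while the better of the two profits from random fluctuations.

**Theorem 9** *If a problem with finitely many states and actions and bounded switching cost is not trivial, then $R_N^{\rm obl}(T)=\Omega(\sqrt{T\log N})$ whenever $N\ge2$ and $T/\log N$ is sufficiently large.*

**Proof.** By compactness we may assume that $U$ and $V$ are finite. Let $\sigma(s,u)$ minimize the long-run average cost, from every state, for independent uniform requests. As the problem is not trivial, for each state $z$ there is a sequence $w_z$ with $C_{\sigma,z}(w_z)>{\rm OPT}(w_z)+B$.

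For $\theta\in[0,1)$ we define a generator that runs $\sigma$ on its own output and works in rounds. A round that begins with $\sigma$ in state $z$ has $|w_z|$ steps. In its $j$-th step, the generator outputs the $j$-th request of $w_z$ with probability $\theta$, and a uniform request otherwise.

The generator's *memory* consists of $z$, $j$ and the current state of $\sigma$. Each request updates it deterministically. Start it in a minimal nonempty set $\mathcal M$ of memory values that no request can leave. All requests have positive probability, so the memory is an irreducible Markov chain on $\mathcal M$.

An agent now faces a finite Markov decision process with states in $\mathcal M\times S$, whose actions are maps from $U$ to $A$. A *plan* is a stationary deterministic policy together with one of its recurrent classes. The set of plans is finite and does not depend on $\theta$, and the average cost $g_\pi(\theta)$ of each plan $\pi$ is continuous on $[0,1)$. The class of a plan contains a state for every memory value, so a plan can be simulated and imitated at any time.

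Let $g(\theta)=\min_\pi g_\pi(\theta)$. By linear programming duality for average-cost processes [23, Chapters 8 and 9], there is a function $h$ on $\mathcal M\times S$ such that, for every state and action, the expected cost plus the expected change of $h$ is at least $g(\theta)$. Hence every agent, from any state, pays at least
$$g(\theta)n-O(1)\tag{9}$$
in expectation over $n$ steps.

The run of $\sigma$ inside the generator is itself a plan, and $g_\sigma(0)=g(0)$. For $\theta$ close to 1, an agent that imitates the optimal action sequence for $w_z$ gains on $\sigma$ in expectation in every round, so $g(\theta)<g_\sigma(\theta)$. Let $\theta^*$ be the infimum of the parameters with this property. By finiteness and continuity, there is a plan $\pi$ with
$$g_\pi(\theta^*)=g_\sigma(\theta^*)=g(\theta^*)\qquad\text{and}\qquad g_\pi(\theta)<g_\sigma(\theta)\ \text{ for some }\theta.\tag{10}$$

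For a state $x$ in the class of $\pi$ and a request $\rho$, let $x'$ be the next state, and let $\Delta(x,\rho)$ be the cost of $\pi$ minus that of $\sigma$. The stationary mean of $\Delta$ is $g_\pi(\theta)-g_\sigma(\theta)$, which vanishes at $\theta^*$. The Poisson equation of this finite irreducible chain therefore has a solution $\psi$. That is, at $\theta^*$ the variable
$$\xi(x,\rho)=\Delta(x,\rho)+\psi(x')-\psi(x)$$
has mean 0 for every $x$. If $\xi$ were identically 0, the sums of $\Delta$ would telescope, and its stationary mean would be 0 for all $\theta$. This is ruled out by (10).

From now on let $\theta=\theta^*$. The sum $M_n$ of $\xi$ over $n$ steps is a martingale with bounded increments. Every state of the class is visited with positive frequency, so $E[M_n^2]=\Omega(n)$. Azuma's inequality gives $E[M_n^4]=O(n^2)$. By Hölder's inequality,
$$E|M_n|\ge\frac{E[M_n^2]^{3/2}}{E[M_n^4]^{1/2}}=\Omega(\sqrt n).$$
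Both plans have expected cost $g(\theta^*)n+O(1)$, and their costs differ by $M_n+O(1)$. So the expected cost of the better one is at most $g(\theta^*)n-\Omega(\sqrt n)$.

Finally, play $k=\lfloor\log N\rfloor$ epochs of $n=\lfloor T/k\rfloor$ steps, restarting the generator each time, followed by fewer than $k$ arbitrary steps. For every word in $\{\sigma,\pi\}^k$, one expert imitates the corresponding plan in each epoch. One of these experts follows the better plan in every epoch. The experts are online agents, so their advice reveals nothing about the future, and (9) applies to the learner in each epoch. The regret is at least
$$k\big(\Omega(\sqrt n)-O(1)\big)=\Omega(\sqrt{T\log N}).\qquad■$$

The second bound shows that Theorem 8 is optimal up to constant factors. Its linear term uses only two fixed experts and flat-rate offers like the one in the introduction.

**Theorem 10** *Consider the buffering problem of Section 4 with $N\ge2$, and let $T/(B\log N)$ exceed a sufficiently large absolute constant. Every randomized learner, even one that sees the request and the experts' purchases before buying, has regret $\Omega(\sqrt{BT\log N}+T\sqrt{L/B})$ against some adaptive adversary.*

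**Proof.** It suffices to force each term separately.

For the first term we use the input of [15, Theorem 4], scaled to prices in $[0,1]$. We may assume that $3B$ divides $T$. The input repeats three phases of $B$ steps each. Their unit prices are $1/2$, a common uniformly random value in $\{0,1\}$, and 1. Only the third phase has demand, one unit per step. As shown there, $N$ experts that choose between the first two phases independently at random have expected minimum cost $T/6-\Omega(\sqrt{BT\log N})$.

Seeing the current price does not help the learner. Suppose its level is $s$ at the start of a repetition, $r$ after the first phase and $s'$ at the end. Given $s$ and $r$, its expected cost is at least
$$\frac{r-s}2+\frac{B-r}2+E[s']\ge\frac B2+\frac{E[s']-s}2.$$
These bounds sum to at least $T/6$.

For the second term we use two experts and $b^t=L$. Put
$$H=8\sqrt{LB},\qquad p(s)=\max\Big\{\frac14,\ \frac12-\frac s{4H}\Big\},\qquad G(s)=\int_0^sp(r)\,dr.$$
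Then $G$ is concave and $s/4\le G(s)\le s/2$. The *amortized excess* of a period is the learner's cost, minus the average cost of the experts, minus the increase of $G$ at the learner's level. Since $G(0)=0$ and $G\ge0$, the regret is at least the total amortized excess.

The input consists of *cycles*, each made of rounds followed by a reset.

- A *round* that starts with the learner at level $s$ begins with a step without demand, in which $f(x)=\min\{x,\,p(s)L\}$. It continues with $\lceil L/2\rceil$ steps of total demand $L/2$, in which $f(x)=x$.
- A new round is started as long as the learner's level is at most $H/2$ and fewer than $n=\lceil2^{10}B/L\rceil$ rounds of the cycle have been played.
- The *reset* has $B$ steps without demand and with $f=0$, followed by $B$ steps with demand 1 and $f(x)=x$.

Both experts start a cycle empty. Expert 1 buys $L$ units at the flat rate in odd rounds, and expert 2 does so in even rounds. Expert 2 also buys the demand of the first round at unit price 1. In the reset, both fill their buffers for free and then empty them. Their average cost is thus $p(s)L/2$ per round, plus an overhead of at most $L/4$ per cycle.

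Consider a round and write $p=p(s)$. Suppose the learner buys $x$ units in the first step and $e$ units afterwards, ending at level $s'=s+x+e-L/2$. Apart from the overhead, the amortized excess equals
$$\big[f(x)-px\big]+(1-p)e+\big[p(s'-s)-G(s')+G(s)\big].$$
The first term is at least $\frac14\min\{x,L-x\}$, the second is at least $e/2$, and the third is nonnegative by concavity.

If $\min\{x,L-x\}\ge L/8$ or $e\ge L/8$, the sum is at least $L/32\ge L^2/(128H)$. Otherwise $|s'-s|\ge L/4$. Since $s+L/4\le H$, the third term is then at least
$$\int_0^{L/4}\frac r{4H}\,dr=\frac{L^2}{128H}.$$
So every round contributes at least $L^2/(128H)$, and $n$ rounds contribute at least $\sqrt{LB}$.

Now consider a reset that takes the learner from level $s$ to level $s'$. The learner holds at most $B$ units after the free steps, so it pays at least $s'\ge G(s')$. The amortized excess is therefore at least $G(s)\ge s/4$. If fewer than $n$ rounds were played, then $s>H/2$, and this is at least $\sqrt{LB}$.

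In either case, whatever the learner does, a cycle has amortized excess at least $\sqrt{LB}-L/4\ge\frac34\sqrt{LB}$. A cycle lasts $O(B)$ steps. The adversary plays $\Omega(T/B)$ complete cycles and fills the remaining time with steps that have neither demand nor cost. The regret is $\Omega(T\sqrt{L/B})$. ■
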